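\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}

\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\loss{\mathcal{L}}
\def\cJ{\mathcal{J}}

\title{Super-efficiency of automatic differentiation\\ from a single integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ablin, Peyr\'e and Moreau compared three estimators of the gradient of a function defined as a minimum.
The error of the analytic estimator is linear in the optimization error, while the automatic and implicit estimators are more accurate.
We obtain their three bounds from one application of the fundamental theorem of calculus.
The proof has no decomposition into remainders, no implicit function theorem, and no comparison with the Jacobian of the minimizer.
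It also removes a hypothesis from the bound on the implicit estimator and gives the optimal constant.
The rates for gradient descent and stochastic gradient descent follow from a one-line recursion on the matrix under the integral.
The same recursion shows that gradient descent is super-efficient without any convexity, as long as it converges with bounded Jacobians.
\end{abstract}

\section{Introduction}

Learning a dictionary \citep{Mairal2010} and computing a Wasserstein barycenter \citep{Agueh2011} are two of many tasks whose objective has the form
\[
    \ell(x)=\min_{z\in\bbR^m}\loss(z,x),\qquad x\in\bbR^n .
\]
When the minimizer $z^*(x)$ is differentiable, optimality and the chain rule give
\begin{equation}
\label{eq:envelope}
    \nabla_z\loss(z^*(x),x)=0,\qquad g^*\triangleq\nabla\ell(x)=\nabla_x\loss(z^*(x),x).
\end{equation}
A solver only returns an approximation $z_t=z_t(x)$ of $z^*=z^*(x)$. Three estimators of $g^*$ can be built from it.

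The \textbf{analytic} estimator treats $z_t$ as exact:
\[
    g^1_t\triangleq\nabla_x\loss(z_t,x).
\]

The \textbf{automatic} estimator is the gradient of $x\mapsto\loss(z_t(x),x)$:
\[
    g^2_t\triangleq\nabla_x\loss(z_t,x)+J_t\nabla_z\loss(z_t,x),
    \qquad J_t\triangleq\frac{\partial z_t}{\partial x}\in\bbR^{n\times m}.
\]

The \textbf{implicit} estimator, defined when $\nabla_{zz}\loss(z_t,x)$ is invertible, replaces $J_t$ by $\cJ_t\triangleq-\nabla_{xz}\loss(z_t,x)[\nabla_{zz}\loss(z_t,x)]^{-1}$:
\[
    g^3_t\triangleq\nabla_x\loss(z_t,x)+\cJ_t\nabla_z\loss(z_t,x).
\]

The main theorem of \citet[Propositions 1--3]{Ablin2020} is a set of three explicit bounds. With $e_t\triangleq z_t-z^*\to0$, they yield
\[
    |g^1_t-g^*|=O(|e_t|),\qquad |g^2_t-g^*|=o(|e_t|),\qquad |g^3_t-g^*|=O(|e_t|^2).
\]
The middle estimate, called \emph{super-efficiency}, holds when a residual matrix $R_t$, recalled below, tends to zero.
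\citet{MehmoodOchs2020} restate these results for gradient descent, and \citet{Lin2023} adapt the analysis to latent Gaussian models.
In the strongly convex case, \citet{Ablin2020} control $R_t$ through the convergence of $J_t$ to the Jacobian $J^*$ of $z^*$.
That question goes back to \citet{Gilbert1992}. Recent treatments are those of \citet{Mehmood2026} for contractions and of \citet{Iutzeler2024} for stochastic gradient descent (SGD).

\medskip\noindent
\textbf{Contribution}\quad
In Section~\ref{sec:main} we prove the three bounds at once (Proposition~\ref{prop:main}).
We freeze the matrix that multiplies $\nabla_z\loss$, and integrate from $z^*$ to $z_t$.
The integrand is bounded for $g^1$, is small at the start of the segment for $g^2$, and vanishes at its end for $g^3$.
The last observation replaces the stability analysis of $\cJ_t$ in the original proof, and improves the result.

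The tools are classical.
Correcting an output by a weighted residual is the adjoint correction of \citet{Pierce2000}, who also average derivatives along a segment; see also \citet[Chapter 15]{Griewank2008}.
Linearizing at the iterate rather than at the solution is the usual step in the proof that Newton's method converges quadratically \citep[Chapter 3]{Nocedal2006}.
Our point is that the theorem needs nothing else.

Section~\ref{sec:residual} is not needed for the main theorem.
It derives the rates of the estimators for gradient descent and SGD from a recursion on $R_t$ itself (Propositions~\ref{prop:gd} and~\ref{prop:sgd}), and then goes beyond strong convexity (Propositions~\ref{prop:nonconvex} and~\ref{prop:pth}).
None of our proofs relies on a cited result.

\medskip\noindent
\textbf{Notation}\quad
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.
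The point $x$ is fixed, and we abbreviate $A(z)\triangleq\nabla_{xz}\loss(z,x)\in\bbR^{n\times m}$, $H(z)\triangleq\nabla_{zz}\loss(z,x)$ and $H^*\triangleq H(z^*)$.
Statements of \citet{Ablin2020} are numbered as in the arXiv version of February 2020.

\section{Error of the gradient estimators}
\label{sec:main}

Let $K\subset\bbR^m$ be a compact convex set containing the iterates. We work under two hypotheses.

\medskip\noindent
\textbf{H1}: $\loss$ is twice differentiable at every point of $K\times\{x\}$. On $K$, the map $A$ is $L_{xz}$-Lipschitz and the map $H$ is $L_{zz}$-Lipschitz.

\smallskip\noindent
\textbf{H2}: For $x'$ near $x$, the minimizer $z^*(x')$ is unique and interior to $K$. It is differentiable at $x$, with Jacobian $J^*$.

\medskip\noindent
These are the hypotheses of \citet{Ablin2020}, localized at $x$.
Convexity of $K$ serves to keep the segments $[z^*,z_t]$ in $K$, which their Taylor estimates also tacitly require.
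We denote by $L_x$ and $L_z$ Lipschitz constants of $\nabla_x\loss(\cdot,x)$ and $\nabla_z\loss(\cdot,x)$ on $K$, so that $\|A\|\le L_x$ and $\|H\|\le L_z$ there.

\subsection{One identity for $g^1$, $g^2$ and $g^3$}

For $J\in\bbR^{n\times m}$ and a constant $L_J\geq0$, set
\[
    R(J,z)\triangleq A(z)+JH(z),\qquad R_t\triangleq R(J_t,z^*),\qquad L\triangleq L_{xz}+L_JL_{zz}.
\]
By \textbf{H1}, $R(J,\cdot)$ is $L$-Lipschitz whenever $\|J\|\le L_J$.

\begin{proposition}[Error of the three estimators]
\label{prop:main}
Under \textbf{H1} and \textbf{H2},
\begin{align}
    |g^1_t-g^*|&\le L_x|e_t|, \label{eq:b1}\\
    |g^2_t-g^*|&\le \|R_t\|\,|e_t|+\tfrac L2|e_t|^2 &&\text{if }\|J_t\|\le L_J, \label{eq:b2}\\
    |g^3_t-g^*|&\le \tfrac L2|e_t|^2 &&\text{if }\|\cJ_t\|\le L_J. \label{eq:b3}
\end{align}
In particular, $|g^2_t-g^*|=o(|e_t|)$ if $J_t$ is bounded, $e_t\to0$ and $R_t\to0$.
\end{proposition}

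\begin{proof}
Fix a matrix $J$ and let $G(z)=\nabla_x\loss(z,x)+J\nabla_z\loss(z,x)$.
The derivative of $G$ is $R(J,\cdot)$, and by~\eqref{eq:envelope} we have $G(z^*)=g^*$ whatever $J$ is. Therefore
\begin{equation}
\label{eq:identity}
    G(z_t)-g^*=\int_0^1M(s)\,e_t\,ds,\qquad M(s)\triangleq R(J,z^*+se_t).
\end{equation}
\begin{itemize}\itemsep0em
    \item For $J=0$, we have $G(z_t)=g^1_t$ and $\|M(s)\|\le L_x$.
    \item For $J=J_t$, we have $G(z_t)=g^2_t$ and $M(0)=R_t$, so $\|M(s)\|\le\|R_t\|+sL|e_t|$.
    \item For $J=\cJ_t$, we have $G(z_t)=g^3_t$ and $M(1)=0$, so $\|M(s)\|\le(1-s)L|e_t|$.
\end{itemize}
Integrating over $s$ gives the three bounds.
\end{proof}

\subsection{Link with the original proof}

Bounds~\eqref{eq:b1} and~\eqref{eq:b2} are Propositions 1 and 2 of \citet{Ablin2020}, with the same constants.
The first is immediate in both treatments.
For the second, they expand $\nabla_x\loss$ and $\nabla_z\loss$ separately at $z^*$, bound two remainders, and recombine the terms.
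Freezing $J$ first makes this decomposition unnecessary.

The larger saving concerns $g^3$.
An expansion at $z^*$ leaves the linear term $R(\cJ_t,z^*)e_t$.
To control it, the original proof identifies $J^*$ with $-A(z^*)H(z^*)^{-1}$ by the implicit function theorem, factors $R(\cJ_t,z^*)=(\cJ_t-J^*)H^*$, and assumes that $z\mapsto A(z)H(z)^{-1}$ is $L_{\cJ}$-Lipschitz.
The outcome is their Proposition 3,
\[
    |g^3_t-g^*|\le\big(\tfrac L2+L_{\cJ}L_z\big)|e_t|^2 .
\]
In~\eqref{eq:identity} this linear term never appears, so all three steps can be dropped, together with the term $L_{\cJ}L_z$.
The Hessian is inverted only at $z_t$, to define the estimator, and may be singular at $z^*$.

\subsection{Tightness}

Take $\loss(z,x)=\frac12z^2+x(az+\frac b2z^2)$ with $a,b\ge0$, at $x=0$, and $K=[-1,1]$.
Then $z^*=g^*=0$, $L_x=a+b$, $L=b$, $R_t=a+J_t$, and
\[
    g^1_t=az_t+\tfrac b2z_t^2,\qquad g^2_t=R_tz_t+\tfrac b2z_t^2,\qquad g^3_t=-\tfrac b2z_t^2 .
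\]
Equality holds in~\eqref{eq:b1} when $b=0$, in~\eqref{eq:b2} when $R_tz_t\ge0$, and in~\eqref{eq:b3} always.

The condition $R_t\to0$ cannot be omitted for an arbitrary solver.
For $a>0$, the maps $z_t(x)=z^*(x)+(1+\sin(atx))/t$ converge uniformly to $z^*$ near $0$.
At $x=0$ they give $J_t=0$, and hence $g^2_t-g^*\sim ae_t$.

\section{Convergence speed of the residual}
\label{sec:residual}

From now on, $z_0$ and the step sizes do not depend on $x$. Thus $J_0=0$ and $\|R_0\|\le L_x$.
Consider gradient descent,
\[
    z_{t+1}=z_t-\rho\nabla_z\loss(z_t,x),\qquad 0<\rho\le1/L_z .
\]
Differentiating in $x$ gives $J_{t+1}=J_t-\rho R(J_t,z_t)$.
Since $R_{t+1}-R_t=(J_{t+1}-J_t)H^*$, we obtain
\begin{equation}
\label{eq:rec}
    R_{t+1}=R_t(I-\rho H^*)+\rho E_t,\qquad E_t\triangleq\big(R(J_t,z^*)-R(J_t,z_t)\big)H^* .
\end{equation}
When $\|J_t\|\le L_J$, the perturbation satisfies $\|E_t\|\le L_zL|e_t|$.

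\subsection{Gradient descent on a strongly convex loss}

\begin{proposition}[Rates for gradient descent]
\label{prop:gd}
Suppose that $H\succeq\mu I$ on $K$ with $\mu>0$, and let $\kappa=1-\rho\mu$.
Then $\|J_t\|$ and $\|\cJ_t\|$ are at most $L_x/\mu$.
For any common bound $L_J$ on these norms and all $t\ge1$,
\begin{align*}
    |g^1_t-g^*|&\le L_x|e_0|\kappa^t,\\
    |g^2_t-g^*|&\le L_x|e_0|\kappa^{2t}+\big(\rho L_zt+\tfrac\kappa2\big)L|e_0|^2\kappa^{2t-1},\\
    |g^3_t-g^*|&\le \tfrac L2|e_0|^2\kappa^{2t}.
\end{align*}
\end{proposition}

\begin{proof}
The gradient step fixes $z^*$, and its derivative $I-\rho H$ has norm at most $\kappa$.
Hence $|e_t|\le\kappa^t|e_0|$ and $\|J_{t+1}\|\le\kappa\|J_t\|+\rho L_x$.
The latter gives $\|J_t\|\le L_x/\mu$ by induction, and $\|\cJ_t\|\le L_x/\mu$ follows from the definition.
By~\eqref{eq:rec}, $\|R_{t+1}\|\le\kappa\|R_t\|+\rho L_zL|e_0|\kappa^t$, so
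\[
    \|R_t\|\le L_x\kappa^t+\rho L_zL|e_0|\,t\kappa^{t-1}.
\]
It remains to substitute these bounds in Proposition~\ref{prop:main}.
\end{proof}

The term $L_x|e_0|\kappa^{2t}$ is absent from the bound displayed after Proposition 5 of \citet{Ablin2020}.
It does not change their rate $O(t\kappa^{2t})$, but it is necessary: for $\loss=\frac12(z-x)^2$ and $\rho=\frac12$, we have $L=0$ and $|g^2_t-g^*|=|e_0|\kappa^{2t}$.
The corresponding initial error does appear in the Jacobian bound of \citet[Theorem 7]{Mehmood2026}.

\subsection{Stochastic gradient descent}

Let $\loss(z,x)=\bbE[C(z,x,\xi)]$, where $C$ is twice differentiable in $(z,x)$ and derivatives commute with the expectation.
Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the iteration is
\[
    z_{t+1}=z_t-\rho_t\nabla_zC(z_t,x,\xi_{t+1}).
\]
We keep the setting of \citet[Section 3.3]{Ablin2020}.
On $K$, we have $H\succeq\mu I$ with $\mu>0$, and each of $\bbE|\nabla_zC|^2$, $\bbE\|\nabla_{xz}C\|_F^2$ and $\bbE\|\nabla_{zz}C\|_F^2$ is at most $\sigma^2$.
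Almost surely, $z_t\in K$ and $\|J_t\|\le L_J$.
We may take $L_J\ge L_x/\mu$, so that $\|\cJ_t\|\le L_J$ too.

\begin{proposition}[Rates for SGD]
\label{prop:sgd}
If $\rho_t=\rho_0t^{-\alpha}$ for $t\ge1$, with $\rho_0>0$ and $0<\alpha<1$, then
\[
    \bbE|g^1_t-g^*|=O(t^{-\alpha/2}),\quad
    \bbE|g^2_t-g^*|=O(t^{-\alpha}),\quad
    \bbE|g^3_t-g^*|=O(t^{-\alpha}).
\]
If $\rho_t=\rho\in(0,1/L_z]$, the upper limits of these three quantities as $t\to\infty$ are $O(\sqrt\rho)$, $O(\rho)$ and $O(\rho)$.
\end{proposition}

\begin{proof}[Sketch of proof (complete in Appendix~\ref{app:sgd})]
In conditional mean, a step of SGD is a step of gradient descent, so~\eqref{eq:rec} applies.
For a suitable weight $w$, the quantity $V_t=\bbE[\|R_t\|_F^2+w|e_t|^2]$ controls all three errors and satisfies $V_{t+1}\le(1-\mu\rho_t/2)V_t+O(\rho_t^2)$.
\end{proof}

\citet{Ablin2020} and \citet{Iutzeler2024} first obtain a rate for the iterates, then insert it into a second recursion, involving square roots, for the Jacobians.
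Here one linear recursion suffices.
We only aim at the orders of the gradient errors, and do not reproduce their explicit bounds on the Jacobian.

\subsection{Without strong convexity}

Recursion~\eqref{eq:rec} does not need $I-\rho H^*$ to contract the whole space. It only needs a contraction on the rows of $R_t$, and this always holds.

\begin{proposition}[Super-efficiency without convexity]
\label{prop:nonconvex}
Assume \textbf{H1} and \textbf{H2}.
If gradient descent converges to $z^*$ and $J_t$ is bounded, then $R_t\to0$ and $|g^2_t-g^*|=o(|e_t|)$.
\end{proposition}

\begin{proof}
Differentiating $\nabla_z\loss(z^*(x),x)=0$ gives $R(J^*,z^*)=0$, so $R_t=(J_t-J^*)H^*$.
If $H^*=0$, then $R_t=0$.
Otherwise, let $\lambda$ be the least positive eigenvalue of $H^*$.
Since $z^*$ is a minimizer, $0\preceq H^*\preceq L_zI$.
The rows of $R_t$ lie in the range of $H^*$, on which $I-\rho H^*$ has norm $1-\rho\lambda<1$.
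By~\eqref{eq:rec},
\[
    \|R_{t+1}\|\le(1-\rho\lambda)\|R_t\|+\rho L_zL|e_t| .
\]
The sequence $R_t$ is bounded and $e_t\to0$, so taking upper limits gives $R_t\to0$.
Bound~\eqref{eq:b2} completes the proof.
\end{proof}

We finish with the degenerate example of \citet[Proposition 12]{Ablin2020}:
\[
    \loss(z,x)=\frac1p\sum_{i=1}^n(x_i-[Dz]_i)^p,\qquad DD^\top=I_n,\quad p\ge4\text{ even}.
\]
Here $\ell=0$ and $g^*=0$, and the minimizer need not be unique.
With $\gamma=\frac{p-1}{p-2}$, they obtain $|g^1_t|=O(t^{-\gamma})$ and $|g^2_t|=O(t^{-2\gamma})$ from an asymptotic expansion of the iterates.
Bernoulli's inequality is enough, and gives bounds valid for every $t$.

\begin{proposition}[Least mean $p$-th power]
\label{prop:pth}
Run gradient descent with $\rho>0$ and $\rho\|H(z_0)\|\le1$.
For $t\ge1$ and every coordinate $i$ such that $g^1_{0,i}\ne0$,
\[
    |g^1_{t,i}|\le\big((p-2)\rho t\big)^{-\gamma},\qquad
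    |g^2_{t,i}|\le|g^1_{t,i}|^2/|g^1_{0,i}| .
\]
The other coordinates of $g^1_t$ and $g^2_t$ are zero.
\end{proposition}

\begin{proof}
Let $u_t=x_i-[Dz_t]_i$ and $a_t=\rho u_t^{p-2}$.
Since $DD^\top=I_n$, we have $u_{t+1}=u_t-\rho u_t^{p-1}=(1-a_t)u_t$.
In particular $u_t$ depends on $x$ only through $x_i$, and
\[
    g^1_{t,i}=u_t^{p-1},\qquad g^2_{t,i}=u_t^{p-1}\prod_{k<t}\big(1-(p-1)a_k\big).
\]
Both vanish if $u_0=0$, so let $u_0\neq0$.
The step size condition gives $0<a_0\le\frac1{p-1}$, and the same then holds for every $a_k$.
Bernoulli's inequality yields
\begin{gather*}
    u_{k+1}^{2-p}=u_k^{2-p}(1-a_k)^{2-p}\ge u_k^{2-p}+(p-2)\rho,\\
    0\le1-(p-1)a_k\le(1-a_k)^{p-1}=(u_{k+1}/u_k)^{p-1}.
\end{gather*}
Summing the first line over $k<t$ gives the first bound. Multiplying the second line over $k<t$ gives the other.
\end{proof}

\section*{Conclusion}

The analytic, automatic and implicit estimators are values of the same map $\nabla_x\loss+J\nabla_z\loss$, which equals $g^*$ at the minimizer for every $J$.
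Their accuracy is therefore decided by the size of its derivative between $z^*$ and $z_t$.
This proves the main theorem of \citet{Ablin2020} in a few lines, with one hypothesis fewer and optimal constants.
Outside the strongly convex case, boundedness of $J_t$ remains an assumption, as it is in their theorem.
By Proposition~\ref{prop:nonconvex}, it is the only thing left to check for a convergent gradient descent under \textbf{H1} and \textbf{H2}.

\appendix

\section{Proof of Proposition~\ref{prop:sgd}}
\label{app:sgd}

Set $c=\sqrt n\,L_zL$, $w=1+2c^2/\mu^2$ and $V_t=\bbE[\|R_t\|_F^2+w|e_t|^2]$.
This is finite because $z_t$ and $J_t$ are bounded.
Proposition~\ref{prop:main} and the inequality $2\|R_t\||e_t|\le\|R_t\|_F^2+|e_t|^2$ give
\[
    \bbE|g^1_t-g^*|\le L_x\sqrt{V_t},\quad
    \bbE|g^2_t-g^*|\le\tfrac{1+L}2V_t,\quad
    \bbE|g^3_t-g^*|\le\tfrac L2V_t .
\]
It is therefore enough to bound $V_t$.

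\medskip\noindent
\textbf{One step}\quad
Suppose that $\rho_t\le1/L_z$. Put $\kappa_t=1-\mu\rho_t\in[0,1)$, and let $\bbE_t$ be the expectation given $\xi_1,\dots,\xi_t$.
With the derivatives of $C$ taken at $(z_t,x,\xi_{t+1})$,
\[
    e_{t+1}=e_t-\rho_t\nabla_zC,\qquad
    R_{t+1}=R_t-\rho_t(\nabla_{xz}C+J_t\nabla_{zz}C)H^* .
\]
The conditional variances are at most $\rho_t^2\sigma^2$ and $\rho_t^2\sigma^2L_z^2(1+L_J)^2$, the second in Frobenius norm.
The conditional means are the updates of gradient descent.
Thus $|\bbE_te_{t+1}|^2\le\kappa_t^2|e_t|^2\le\kappa_t|e_t|^2$.
By~\eqref{eq:rec}, the bound $\|E_t\|_F\le c|e_t|$ and convexity of the square,
\[
    \|\bbE_tR_{t+1}\|_F^2
    \le\Big(\kappa_t\|R_t\|_F+(1-\kappa_t)\frac c\mu|e_t|\Big)^2
    \le\kappa_t\|R_t\|_F^2+\frac{\rho_tc^2}{\mu}|e_t|^2 .
\]
Add the squared means and the variances, and use $c^2/\mu\le w\mu/2$.
With $S=\sigma^2\big(w+L_z^2(1+L_J)^2\big)$, we obtain
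\begin{equation}
\label{eq:lyap}
    V_{t+1}\le\big(1-\tfrac{\mu\rho_t}2\big)V_t+S\rho_t^2 .
\end{equation}
Such recursions are standard in stochastic approximation \citep{Moulines2011}. We solve this one directly.

\medskip\noindent
\textbf{Constant step}\quad
Iterating~\eqref{eq:lyap} gives $V_t\le(1-\mu\rho/2)^tV_0+2S\rho/\mu$.

\medskip\noindent
\textbf{Decreasing step}\quad
We have $\rho_{t+1}/\rho_t\ge1-\alpha/t$, and $t\rho_t\to\infty$ because $\alpha<1$.
So there is a $T$ such that $\rho_t\le1/L_z$ and $\rho_{t+1}\ge(1-\mu\rho_t/4)\rho_t$ for all $t\ge T$.
Let $B=\max(V_T/\rho_T,\,4S/\mu)$.
If $t\ge T$ and $V_t\le B\rho_t$, then~\eqref{eq:lyap} gives
\[
    V_{t+1}\le B\rho_t\big(1-\tfrac{\mu\rho_t}2\big)+\tfrac{B\mu}4\rho_t^2
    =B\rho_t\big(1-\tfrac{\mu\rho_t}4\big)\le B\rho_{t+1}.
\]
By induction, $V_t\le B\rho_0t^{-\alpha}$ for all $t\ge T$. \qed

\end{document}
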